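# Follow-the-Perturbed-Leader for Private Adversarial MDPs with Bandit Feedback and Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private learning in episodic Adversarial Markov Decision Processes (AMDPs) with bandit feedback and unknown transitions. With stochastic losses or full information, privacy is known to add only a lower-order term to the regret. With adversarial losses and bandit feedback, existing bounds instead multiply the $\sqrt K$ regret over $K$ episodes by a power of $1/\varepsilon$. We show that this factor is unnecessary. Our algorithm satisfies pure $\varepsilon$-joint differential privacy and has regret
$$\tilde O\big(H^2S\sqrt{AK}+\mathrm{poly}(H,S,A)/\varepsilon\big),$$
which is optimal in $K$ and $\varepsilon$ up to logarithms. It builds on the observation of Dai, Luo and Chen (2022) that Follow-the-Perturbed-Leader (FTPL) with Laplace noise is stable on non-binary decision sets, at a rate set by the $\ell_1$ norm of the loss vector. We run FTPL in a small ellipsoid of occupancy measures, in whose coordinates the importance weights cancel. The same method gives regret $\tilde O(\sqrt K+K/M)$ with $M$ expected changes of a randomized Markov policy, and this trade-off is also optimal.

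## 1 Introduction

In many applications of reinforcement learning, each episode is an interaction with one person. That person's states and losses are sensitive, and the policies offered to later users should not reveal them. Vietri et al. (2020) formalized this requirement as joint differential privacy (JDP). They showed that, with stochastic losses, it adds only a term of order $1/\varepsilon$ to the regret, up to logarithms and the size of the MDP.

Less is known for adversarial losses. Bai et al. (2024) obtain an additive cost under full information, but their bound for bandit feedback is of order $\sqrt K/\varepsilon$. The obstacle is importance weighting: a user who visits a rare state-action pair has a large effect on the loss estimates. It arises even with one state and one step, where Agarwal and Singh (2017) asked whether an additive cost is possible. The best published rate we know for that special case is $\sqrt{K/\varepsilon}$ (Asi et al., 2025). At $\varepsilon=K^{-1/2}$, these two bounds are $K$ and $K^{3/4}$, whereas an additive cost would give $\sqrt K$. Unknown transitions add a second obstacle, since the importance weights must themselves be learned privately.

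**Table 1.** Regret as a function of $K$, $\varepsilon$ and the switching budget $M$. Other parameters and logarithms are omitted. Transitions are unknown in all MDP rows.

| Constraint | Setting | Feedback | Reference | Regret |
|---|---|---|---|---|
| Privacy | Stochastic MDPs | Bandit | Vietri et al. (2020) | $\sqrt K+1/\varepsilon$ |
| Privacy | AMDPs | Full | Bai et al. (2024) | $\sqrt K+1/\varepsilon$ |
| Privacy | Adversarial bandits | Bandit | Asi et al. (2025) | $\sqrt{K/\varepsilon}$ |
| Privacy | AMDPs | Bandit | Bai et al. (2024) | $\sqrt K/\varepsilon$ |
| Privacy | AMDPs | Bandit | **Theorem 3** | $\sqrt K+1/\varepsilon$ |
| Switches | AMDPs | Bandit | Epoching, as in Shi et al. (2023) | $K/\sqrt M$ |
| Switches | AMDPs, randomized policies | Bandit | **Theorem 4** | $\sqrt K+K/M$ |

We make three contributions.

1. We design an FTPL algorithm that needs only noisy sums of unweighted losses and transitions (Section 3). It works in blocks. A block in which the loss estimates move substantially earns negative regret, and this pays for all the noise used in that block.

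2. We deduce an $\varepsilon$-JDP algorithm with regret
$$\tilde O\Big(H^2S\sqrt{AK}+\frac{H^4S^2A+H^3(SA)^{3/2}}{\varepsilon}\Big)$$
(Section 4). Both the losses and the state transitions of each user are protected. The first term is the non-private bound of Jin et al. (2020) and Dai et al. (2022).

3. We show that $O(\sqrt K)$ changes of a randomized Markov policy suffice for $\tilde O(\sqrt K)$ regret, and we determine the trade-off for smaller budgets (Section 5).

### 1.1 Related Work

**Follow-the-Perturbed-Leader:** Kalai and Vempala (2005) analyze FTPL with Laplace noise and introduce the lazy update that we use in Section 5. Dai et al. (2022) show that the usual second-order stability bound can fail for non-binary decision vectors, and replace it by an $\ell_1$ bound that is valid for every decision set. Our Lemma 1 is their argument with a separate scale for each coordinate. We also adopt their use of nested confidence sets. The underlying density ratio is that of the Laplace mechanism (Dwork et al., 2006); Abernethy et al. (2019) develop this connection.

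**Private learning:** We use the tree counters of Dwork et al. (2010) and Chan et al. (2011), padded as in Agarwal and Singh (2017). Qiao and Wang (2023) sharpen the bounds for stochastic MDPs, and He (2026) studies private policy optimization in linear MDPs with adversarial rewards. A recent best-of-both-worlds algorithm for private bandits (arXiv:2612.34531) also has adversarial rate $\sqrt{K/\varepsilon}$. Against adaptive adversaries, an additive cost is impossible even with full information (Asi et al., 2023), so we assume oblivious losses.

**Episodic AMDPs:** Our transition model combines upper occupancy bounds (Jin et al., 2020), substochastic lower estimates (Jin et al., 2023), and the distinction between known and unknown states (Kearns and Singh, 2002). Barrier regularization and Dikin ellipsoids in bandit learning are due to Abernethy et al. (2008); Lee et al. (2020) use the log-barrier on occupancy measures. The non-private minimax regret was recently shown to be $\tilde\Theta(H^{3/2}\sqrt{SAK})$ in our notation (Li and Tsuchiya, 2026). Our leading term is larger by $\sqrt{HS}$.

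**Decoupling and switching:** Bubeck et al. (2020) and Schneider and Zimmert (2023) randomly discard observations to separate estimation from play in bandit problems. We apply this idea to whole trajectories. For deterministic policies, regret plus the number of switches is of order $K^{2/3}$ (Dekel et al., 2014; Shi et al., 2023). With full information, the rate is $\sqrt K+K/M$ (Altschuler and Talwar, 2018), and our lower bound adapts their construction.

## 2 Preliminaries

**General Notations:** Products $x\circ y$, ratios, maxima and inequalities between vectors are coordinatewise. $\mathrm{Lap}(b)$ has density proportional to $e^{-|x|/b}$, and $\mathrm{Lap}(0)=0$. We assume $K\ge2$ and set
$$d=HSA,\qquad m=\lfloor\log_2K\rfloor+1,\qquad \iota=4\ln(2HSAK).$$
The notation $\tilde O$ hides powers of $\iota$.

**Episodic AMDPs:** There are $S$ states, $A$ actions and $K$ episodes of $H$ steps, each starting at $s^1$. Let $I_h$ be the set of triples $(h,s,a)$, with $s=s^1$ when $h=1$, and let $I=\bigcup_hI_h$. Each $i\in I_h$ with $h<H$ has an unknown transition row $P_i=P(\cdot\mid i)$. The losses $\ell_k\in[0,1]^I$ are fixed in advance. In episode $k$, the learner publishes a randomized Markov policy $\pi_k$ and observes the resulting trajectory and the losses along it.

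For a policy $\pi$ and any nonnegative kernel $P'$, define $\mu=\mu(\pi,P')$ by
$$\mu_{(1,s^1,a)}=\pi^1(a\mid s^1),\qquad \mu_{(h+1,s,a)}=\pi^{h+1}(a\mid s)\sum_{i\in I_h}\mu_iP'(s\mid i).$$
A positive vector $x\in\mathbb R^I$ defines the policy $\pi^x$ that plays $a$ at $(h,s)$ with probability proportional to $x_{(h,s,a)}$. With $\pi^*$ the best policy in hindsight, the regret is
$$\mathcal R_K=\mathbb E\sum_{k=1}^K\langle\mu(\pi_k,P)-\mu(\pi^*,P),\ell_k\rangle .$$

**Privacy:** As in Vietri et al. (2020), a user is an arbitrary table that assigns a loss in $[0,1]$ and a next state to every sequence of at most $H$ actions. Two sequences of $K$ users are neighbors if they differ in one user. An output is $\varepsilon$-differentially private if the probability of every event changes by a factor of at most $e^\varepsilon$ between neighbors. An algorithm is $\varepsilon$-JDP if, for every $k$, the actions of all other users satisfy this condition when user $k$ is replaced.

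**Noisy Counters:** A counter receives at most $K$ vectors, one at a time. Whenever a dyadic interval of positions is completed, it releases the sum over that interval, with independent $\mathrm{Lap}(b)$ noise in every coordinate. Its *reading* after $t\ge0$ inputs is the sum of the at most $m$ releases that partition $\{1,\dots,t\}$. Fresh noise vectors are added so that every reading contains exactly $m$ of them. Thus each input enters at most $m$ releases, and the law of the error does not depend on $t$.

## 3 FTPL in a Trust Region

The algorithm has a noise scale $b\ge0$, an error bound $\nu$ and a threshold $\theta$. We require
$$\nu\ge\max\{mb\iota,\ 2H\iota\},\qquad \theta\ge16\sqrt d\,\nu, \tag{1}$$
and set $\rho=1/(4\sqrt H)$ and $\lambda=16\theta/\rho$.

### 3.1 The Transition Model

One counter tracks the numbers of recorded transitions $(i,s')$. Let $\tilde n(i,s')$ be the positive part of its reading, and let $\tilde n(i)=\sum_{s'}\tilde n(i,s')$.

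Each row $i$ starts as *unknown*, with estimates $\underline P_i=\overline P_i=0$ and target
$$\tau(i)=n_0:=576H^2S\iota+60HS\nu.$$
If $\tilde n(i)\ge\tau(i)$ after an episode, the row is *refreshed*. With $r(i,s')=4\sqrt{\iota\,\tilde n(i,s')}+9\nu$, we compute
$$P^-(s'\mid i)=\frac{(\tilde n(i,s')-r(i,s'))_+}{\tilde n(i)+S\nu},\qquad P^+(s'\mid i)=\frac{\tilde n(i,s')+r(i,s')}{\tilde n(i)-S\nu}.$$
We then mark $i$ as *known* and set
$$\overline P_i\leftarrow P_i^+,\qquad \underline P_i\leftarrow\max\{\underline P_i,(1-1/K)P_i^-\},\qquad \tau(i)\leftarrow2\tilde n(i).$$
The update of $\underline P_i$ is skipped if it would make $\|\underline P_i\|_1>1-1/K$.

For $h\ge2$, define the linear function
$$\mathrm{sl}_{h,s}(x)=\sum_ax_{(h,s,a)}-\sum_{i\in I_{h-1}}x_i\underline P(s\mid i).$$
The decision set $Q$ consists of all $x>0$ that sum to one on every $I_h$ and have $\mathrm{sl}_{h,s}(x)>0$ for all $h\ge2$ and $s$. It is nonempty: use the uniform policy and spread the missing mass of each row uniformly. Its barrier is
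$$\psi(x)=-\sum_i\ln x_i-\sum_{h\ge2,\,s}\ln\mathrm{sl}_{h,s}(x),$$
with $\psi=+\infty$ outside $Q$. This function is nonnegative, and a refresh can only increase it.

For $q\in Q$, define
$$\|\Delta\|_q^2=\sum_i\frac{\Delta_i^2}{q_i^2}+\sum_{h\ge2,\,s}\frac{\mathrm{sl}_{h,s}(\Delta)^2}{\mathrm{sl}_{h,s}(q)^2},\qquad \mathcal V=\Big\{\frac\Delta q:\ \|\Delta\|_q\le1,\ \sum_{i\in I_h}\Delta_i=0\ \ \forall h\Big\}.$$
The ellipsoid $\mathcal V$ is symmetric and lies in the Euclidean unit ball. Hence $\Gamma(G)=\max_{v\in\mathcal V}\langle v,G\rangle$ is a seminorm with $\Gamma(G)\le\|G\|_2$. Moreover, $q\circ(1+\rho v)\in Q$ for every $v\in\mathcal V$.

### 3.2 The Algorithm

**Algorithm 1: Trust-Region FTPL.** Set $\Lambda=0$ and start the transition counter. For blocks $j=1,2,\dots$, until all $K$ episodes are played:

1. Compute the *center* $q=\arg\min_x\{\langle x,\Lambda\rangle+\lambda\psi(x)\}$. Fix $\mathcal V$ and $\Gamma$ for this block, together with
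$$u=\max\{q,\ \mu(\pi^q,\overline P),\ 1/K\},\qquad w=q/u.$$
2. Start two independent counters, with readings $C^{\rm play}$ and $C^{\rm mon}$. Draw independent perturbations $z_i\sim\mathrm{Lap}(\sigma_i)$, where
$$\sigma_i=\frac{\theta\sqrt{q_i}}{16\sqrt H}+H.$$
3. In each episode $k$ of the block:
   - (a) Let $v_k=\arg\min_{v\in\mathcal V}\langle v,\,w\circ C^{\rm play}+z\rangle$, with a fixed tie-breaking rule. Put $y_k=q\circ(1+\rho v_k)$ and play $\pi_k=\pi^{y_k}$.
   - (b) *Keep* the trajectory with probability $\frac12\prod_{h=1}^H\frac{\pi^{q,h}(a^h\mid s^h)}{\pi_k^h(a^h\mid s^h)}$.
   - (c) Let $c_{k,i}$ be the loss observed at $i$ if the trajectory is kept, visits $i$, and visits only known triples before $i$. Otherwise let $c_{k,i}=0$. Feed $c_k$ to both counters of the block.
   - (d) Feed the transition counter the indicator vector of all transitions of the kept trajectory, or zero if it was discarded. Refresh the rows that have reached their targets.
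   - (e) End the block if $\Gamma(w\circ C^{\rm mon})\ge\theta$, if a row was refreshed, or if $k=K$.
4. Release $\sum_{k\in\text{block }j}c_k+\xi_j$, where $\xi_j$ has fresh $\mathrm{Lap}(b)$ coordinates. Divide this vector by $u$ and add it to $\Lambda$.

Each block requires one convex program, which we assume is solved exactly. The minimization in Step 3(a) has a closed form.

**Analysis Sketch:** The loss estimator $c_k/u$ can be as large as $K$. In the coordinates of $\mathcal V$ it becomes $g_k=w\circ c_k$, whose $\ell_1$ norm is at most $H$. The price is that $\mathcal V$ is non-binary, even for multi-armed bandits. This is the situation covered by the single-step stability argument of Dai et al. (2022).

**Lemma 1 (Stability under Shifts).** *Let $z_i\sim\mathrm{Lap}(\sigma_i)$ be independent, with joint density $f$, and write $\|c\|_\sigma=\sum_i|c_i|/\sigma_i$. For all $y$ and $c$,*
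$$e^{-\|c\|_\sigma}\le f(y-c)/f(y)\le e^{\|c\|_\sigma}.$$
*If $\|c\|_\sigma\le1$, every bounded measurable function $F$ satisfies*
$$|\mathbb EF(z+c)-\mathbb EF(z)|\le2\|c\|_\sigma\,\mathbb E|F(z)|.$$

*Proof.* The first claim is the triangle inequality. For the second, the difference equals $\mathbb E[F(z)(f(z-c)/f(z)-1)]$, and $e^t-1\le2t$ on $[0,1]$. ∎

Two difficulties remain. First, counters reuse their noise, while bandit observations normally depend on the noise used earlier. Step 3(b) removes this dependence. A kept trajectory is distributed exactly as a trajectory of the center, because the unknown transition probabilities cancel in the likelihood ratio.

Second, every block pays an error term of order $\rho\theta$, and there may be many blocks. However, when the test in Step 3(e) fires, some point of the trust region has beaten the center by almost $\rho\theta$. FTPL collects this gain, which exceeds both its error term and the cost of moving the center. Only $\tilde O(d)$ blocks end for another reason. Appendix A turns this outline into the following bound.

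**Theorem 2.** *Under (1), Algorithm 1 ensures*
$$\mathcal R_K=\tilde O\Big(H^2S\sqrt{AK}+H^3S^2A\,\nu+\sqrt H\,d\,\theta+\frac{H^{3/2}K}{\theta}\Big).$$

## 4 FTPL for Private AMDPs

The policies of Algorithm 1 depend on the users only through noisy sums. Each user enters $O(\log K)$ of these sums, each time with a vector of $\ell_1$ norm at most $H$. Importance weights are applied only after the noise has been added. Hence $b=\tilde O(H/\varepsilon)$ suffices for privacy. Since $\nu$ multiplies no power of $K$ in Theorem 2, we obtain our main result, proved in Appendix B.

**Theorem 3.** *Let $\varepsilon\in(0,1]$. Run Algorithm 1 with $b=8Hm/\varepsilon$, $\nu=mb\iota$ and $\theta=\sqrt{HK/d}+16\sqrt d\,\nu$. Then the sequence $(\pi_1,\dots,\pi_K)$ is $\varepsilon$-differentially private, the algorithm is $\varepsilon$-JDP, and*
$$\mathcal R_K=\tilde O\Big(H^2S\sqrt{AK}+\frac{H^4S^2A+H^3(SA)^{3/2}}{\varepsilon}\Big).$$

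Regret of order $\sqrt K$ is necessary without privacy. For $K\ge1/\varepsilon$, regret of order $1/\varepsilon$ is necessary under JDP even with stochastic losses (Vietri et al., 2020). The dependence on $K$ and $\varepsilon$ is therefore optimal up to logarithms.

## 5 FTPL for AMDPs with Few Policy Switches

A *switch* is an episode $k$ with $\pi_{k+1}\ne\pi_k$. Sampling new actions from an unchanged randomized policy is not a switch, so the lower bound of Dekel et al. (2014) does not apply.

Take $b=0$, so that the counters are exact. After each episode of a block, update the perturbation by the lazy rule of Kalai and Vempala (2005):
$$z\leftarrow\begin{cases}z-g_k&\text{with probability }\min\{1,f(z-g_k)/f(z)\},\\-z&\text{otherwise.}\end{cases}\tag{2}$$
In the first case the policy stays the same. By Lemma 1, the second case has probability at most $\|g_k\|_\sigma$. Appendix C proves the following two results.

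**Theorem 4.** *Let $4dm\le M\le K$. Run Algorithm 1 with update (2), $b=0$, $\nu=2H\iota$ and $\theta=\sqrt{HK/d}+16\sqrt d\,\nu+18H\sqrt d\,K/M$. It makes at most $M$ switches in expectation and ensures*
$$\mathcal R_K=\tilde O\Big(H^2S\sqrt{AK}+H^3(SA)^{3/2}\frac KM+H^4S^2A\Big).$$

**Theorem 5.** *Let $A\ge2$, and let $M$ be a positive integer with $32M^2\le K$. Every algorithm that makes at most $M$ switches in expectation on all instances has $\mathcal R_K\ge HK/(64M)$ on some instance.*

## 6 Conclusion

Privacy has an additive cost in AMDPs, even when feedback is partial and the transitions are unknown and private. Our bounds are tight in $K$, $\varepsilon$ and $M$ up to logarithms, but not in $H$, $S$ and $A$. It remains open whether an additive privacy cost is compatible with the minimax leading term $H^{3/2}\sqrt{SAK}$. High-probability guarantees and the infinite-horizon setting are also natural next questions.

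## References

- J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark. COLT 2008.
- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari. Online learning via the differential privacy lens. NeurIPS 2019.
- N. Agarwal, K. Singh. The price of differential privacy for online learning. ICML 2017.
- J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT 2018.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: separations and faster rates. COLT 2023.
- H. Asi, V. Raman, K. Talwar. Faster rates for private adversarial bandits. arXiv:2505.21790, 2025.
- S. Bai et al. Differentially private no-regret exploration in adversarial Markov decision processes. UAI 2024.
- Best-of-both-worlds bandits under global differential privacy. arXiv:2612.34531, 2026.
- S. Bubeck, Y. Li, Y. Peres, M. Sellke. Non-stochastic multi-player multi-armed bandits. COLT 2020.
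- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- Y. Dai, H. Luo, L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. NeurIPS 2022.
- O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC 2014.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- Y. He. Differentially private policy optimization in linear MDPs with adversarial rewards. arXiv:2611.33469, 2026.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial MDPs with bandit feedback and unknown transition. ICML 2020.
- T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS 2023.
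- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more. NeurIPS 2020.
- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- D. Qiao, Y.-X. Wang. Near-optimal differentially private reinforcement learning. AISTATS 2023.
- J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. NeurIPS 2023.
- M. Shi, Y. Liang, N. Shroff. Near-optimal adversarial reinforcement learning with switching costs. ICLR 2023.
- G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. ICML 2020.

# Supplementary Materials

## A Analysis of Trust-Region FTPL (Theorem 2)

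### A.1 Notations and Good Events

Draw all $\mathrm{Lap}(b)$ variables in advance, for $K$ potential blocks. A counter uses at most $4K^2$ of them per coordinate, so there are at most $13dSK^3$ in total. Each exceeds $b\iota$ in absolute value with probability at most $e^{-\iota}$. Thus all of them lie in $[-b\iota,b\iota]$, except with probability $1/(HK)$.

We condition on this event throughout Appendix A, at a cost of at most $1$ in regret. It is a product event, so these variables remain independent, identically distributed and symmetric. Every counter error and every $\xi_j$ now has $\ell_\infty$ norm at most $\nu$. The perturbations $z$ are generated by rescaling separate standard Laplace variables, and are not affected by the conditioning.

We use the following notation.

- $\omega_k$ is the trajectory of episode $k$ if it is kept, and $\bot$ otherwise.
- The *play randomness* consists of the variables generating the perturbations and the noise of the play counters.
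- The *data process* $\mathcal D$ consists of $\omega_1,\dots,\omega_K$ and all remaining $\mathrm{Lap}(b)$ variables. It determines the blocks, the transition estimates, the centers, and all vectors $c_k$ and $g_k=w\circ c_k$.
- $\mathcal F_k$ is generated by the play randomness, all $\mathrm{Lap}(b)$ variables, and $\omega_1,\dots,\omega_k$.

A subscript $j$ refers to the value of a quantity in block $j$, and is omitted when the block is clear.

**Lemma 6 (Decoupling).**

1. *Along every trajectory prefix, the product of the ratios $\pi_k^h(a^h\mid s^h)/\pi^{q,h}(a^h\mid s^h)$ lies in $[1/2,2]$. Hence Step 3(b) is well defined, and $\mu(\pi_k,P')\le2\mu(\pi^q,P')$ for every nonnegative kernel $P'$.*
2. *Given $\mathcal F_{k-1}$, the record $\omega_k$ is $\bot$ with probability $1/2$, and otherwise is a trajectory of $\pi^q$ under $P$.*
3. *$\mathcal D$ is independent of the play randomness.*

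*Proof.* Let $\alpha_h=\rho\max_{i\in I_h}|v_{k,i}|$. By Cauchy–Schwarz, $\sum_h\alpha_h\le\rho\sqrt H=1/4$. The logarithm of the ratio at step $h$ has absolute value at most $\ln\frac{1+\alpha_h}{1-\alpha_h}\le\frac73\alpha_h$. Since $7/12<\ln2$, part 1 follows. This argument holds for all users and all values of the noise.

The probability that a given trajectory is generated and kept is
$$\prod_h\pi_k^h(a^h\mid s^h)\cdot\prod_{h<H}P(s^{h+1}\mid h,s^h,a^h)\cdot\frac12\prod_h\frac{\pi^{q,h}(a^h\mid s^h)}{\pi_k^h(a^h\mid s^h)}.$$
This is half its probability under $\pi^q$, which proves part 2.

The center is a function of the earlier records and the noise in $\mathcal D$. Multiplying the conditional laws in part 2 therefore gives the same law of $\mathcal D$ for every value of the play randomness. ∎

Let $n(i,s')$ and $n(i)$ be the exact counts in the kept trajectories. Call a block *good* if, after every episode that precedes it,
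$$\big|\sqrt{n(i,s')}-\sqrt{n(i)P(s'\mid i)}\big|\le2\sqrt\iota\qquad\text{for all }i,s'.\tag{3}$$
The good blocks form an initial segment $1,\dots,J$. Whether episode $k$ belongs to a good block is determined by $\mathcal F_{k-1}$.

Let $P^\circ_i=P_i$ for known rows and $P^\circ_i=0$ for unknown rows. Define $\beta_i=\|\overline P_i-\underline P_i\|_1$ for known rows, $\beta_i=1$ for unknown rows, and $\beta_i=0$ on $I_H$. Finally, put
$$\varphi(n)=12\sqrt{\iota S/n}+30S\nu/n.$$

**Lemma 7 (Confidence Bounds).** *There are at most $dm$ refreshes. With probability at least $1-1/(HK)$, all blocks are good. At the start of every episode of a good block:*

1. *$\underline P\le(1-1/K)P^\circ$ and $P^\circ\le\overline P$.*
2. *Every row has $\|\overline P_i\|_1\le1+1/H$ and $1-\|\underline P_i\|_1\le\beta_i$.*
3. *An unknown row has $n(i)<n_0+S\nu$. A known row has $n(i)\ge1$ and $\beta_i\le\varphi(n(i)/4)+1/K$.*

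*Proof.* We always have $|\tilde n(i)-n(i)|\le S\nu$. The $t$-th refresh of a row requires $2^{t-1}n_0\le\tilde n(i)\le K+S\nu\le Kn_0$, so $t\le m$.

By Lemma 6, the successive recorded transitions from $i$ may be viewed as independent draws from $P_i$. Write $X=n(i,s')$ and $Y=n(i)P(s'\mid i)$. Bernstein's inequality and a union bound over $i$, $s'$ and $n(i)\le K$ give $|X-Y|\le\sqrt{2Y\iota}+\iota$ at all times, except with probability $2dSKe^{-\iota}\le1/(HK)$.

If $X\ge Y$, this implies $\sqrt X\le\sqrt Y+\sqrt\iota$. If $X<Y$, it implies
$$\sqrt Y-\sqrt X\le\min\{\sqrt Y,\ \sqrt{2\iota}+\iota/\sqrt Y\}\le2\sqrt\iota.$$
Thus (3) holds.

Now consider a refresh at which (3) holds. Then $|X-Y|\le4\sqrt{\iota X}+4\iota$. Since $|X-\tilde n(i,s')|\le\nu$ and $\iota\le\nu$, we get $|\tilde n(i,s')-Y|\le r(i,s')$. Hence $P_i^-\le P_i\le P_i^+$. By induction, no update before a good block is skipped, and part 1 holds.

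By Cauchy–Schwarz, $\sum_{s'}r(i,s')+S\nu\le\tilde n(i)\varphi(\tilde n(i))/3$. Since $\tilde n(i)\ge2S\nu$ at a refresh,
$$\|P_i^+\|_1\le1+\tfrac23\varphi(\tilde n(i)),\qquad \|P_i^-\|_1\ge1-\tfrac13\varphi(\tilde n(i)).$$
Part 2 follows from $\varphi(n_0)\le1/H$ and from $\|\overline P_i\|_1\ge1$ for known rows. These bounds also give $\beta_i\le\varphi(\tau(i)/2)+1/K$ for known rows.

At the start of every episode, $n(i)<\tau(i)+S\nu\le2\tau(i)$. Known rows also have $n(i)\ge n_0-S\nu\ge1$. Since $\varphi$ is decreasing, part 3 follows. ∎

### A.2 Regret Decomposition

In the rest of Appendix A, sums over $k$ range over the episodes of good blocks. Let $\mu^\circ=\mu(\pi^q,P^\circ)$ and $\bar\ell_k=\ell_k\circ\mu^\circ/u$. By Lemma 7, $\mu^\circ\le u$. Lemma 6 therefore gives
$$\mathbb E[c_k/u\mid\mathcal F_{k-1}]=\bar\ell_k/2,\qquad 0\le\bar\ell_k\le\ell_k,\qquad \mathbb E[g_k\mid\mathcal F_{k-1}]\le q/2.\tag{4}$$

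Mix both $\pi^*$ and $P$ with the uniform distribution, with weight $1/K$ on the latter, and let $x^*$ be the resulting occupancy measure. Every coordinate of $x^*$ is at least $1/(K^2SA)$. In a good block, Lemma 7 gives $\mathrm{sl}_{h,s}(x^*)\ge1/(KS)$. The barrier has at most $2d$ terms, so
$$\psi_j(x^*)\le2d\iota\qquad(j\le J).\tag{5}$$

The mixed and original trajectories can be coupled to agree except with probability $2H/K$. Hence
$$\langle x^*,\bar\ell_k\rangle\le\langle x^*,\ell_k\rangle\le\langle\mu(\pi^*,P),\ell_k\rangle+2H^2/K.$$
Blocks that are not good contribute at most $1$ to the regret. Consequently,
$$\mathcal R_K\le\underbrace{\mathbb E\sum_k\big(\langle\mu(\pi_k,P),\ell_k\rangle-\langle y_k,\bar\ell_k\rangle\big)}_{\text{Model}}+\underbrace{\mathbb E\sum_k\langle y_k-x^*,\bar\ell_k\rangle}_{\text{EstReg}}+2H^2+2.\tag{6}$$

### A.3 Bounding the Model Term

**Lemma 8.** $\mathrm{Model}\le\tilde O\big(H^2S\sqrt{AK}+H^3S^2A\nu\big)$.

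*Proof.* Fix an episode $k$ of a good block, and put $B_k=\langle\mu(\pi^q,P),\beta\rangle$.

For $x\in Q$, induction on $h$ shows that $x\ge\mu(\pi^x,\underline P)$. For any policy $\pi$, part 2 of Lemma 7 shows that $\mu(\pi,\underline P)$ has mass at least $1-\langle\mu(\pi,\underline P),\beta\rangle$ on every $I_h$. Apply these facts to $y_k$, and use $\mu(\pi_k,\underline P)\le\mu(\pi_k,P)$ and Lemma 6:
$$\langle\mu(\pi_k,P)-y_k,\ell_k\rangle\le\|\mu(\pi_k,P)-\mu(\pi_k,\underline P)\|_1\le H\langle\mu(\pi_k,\underline P),\beta\rangle\le2HB_k.$$

Next let $\mu^-=\mu(\pi^q,\underline P)$ and $\mu^+=\mu(\pi^q,\overline P)$, so that $\mu^-\le\mu^\circ\le\mu^+$. The same facts give $q\ge\mu^-$ and $\|q-\mu^-\|_1\le HB_k$. If $\delta_h$ is the mass of $\mu^+-\mu^-$ on $I_h$, then $\delta_1=0$ and
$$\delta_{h+1}\le(1+1/H)\delta_h+\sum_{i\in I_h}\mu_i^-\beta_i.$$
Thus $\|\mu^+-\mu^-\|_1\le eHB_k$. Since $y_k\le2u$,
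$$\langle y_k,\ell_k-\bar\ell_k\rangle\le2\|u-\mu^\circ\|_1\le2\big(\|q-\mu^-\|_1+\|\mu^+-\mu^-\|_1+d/K\big)\le8HB_k+2d/K.$$
Therefore $\mathrm{Model}\le10H\,\mathbb E\sum_kB_k+2d$.

By Lemma 6, $B_k$ is twice the conditional expectation of the sum of $\beta_i$ over the triples visited by $\omega_k$. By Lemma 7, each row has at most $2n_0$ recorded visits while it is unknown. A later visit with previous count $n\ge1$ contributes at most $24\sqrt{\iota S/n}+120S\nu/n+1/K$. There are at most $HK$ visits in total. Summing over $n$ and applying Cauchy–Schwarz over the rows gives
$$\mathbb E\sum_kB_k\le2\Big(2dn_0+48\sqrt{\iota SdHK}+120dS\nu\iota+H\Big).$$
Finally, $n_0=O(HS\nu)$ by (1). ∎

### A.4 Bounding the EstReg Term

Let $C_j$ be the sum of $c_k$ over block $j$, and let $G_j=w_j\circ C_j$. By (4),
$$\mathrm{EstReg}=2\rho\,\mathbb E\sum_k\langle v_k,g_k\rangle+2\,\mathbb E\sum_{j\le J}\langle q_j-x^*,C_j/u_j\rangle.\tag{7}$$

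**Lemma 9 (Gain of the Perturbed Leader).**
$$\mathbb E\sum_k\langle v_k,g_k\rangle\le\mathbb E\sum_{j\le J}\Big(\frac\theta4-\Gamma_j(G_j)\Big)+\frac{16H^2K}\theta.$$

*Proof.* Condition on $\mathcal D$ and fix a good block $j$. Let $v(Y)$ be the selected minimizer of $\langle v,Y\rangle$ over $\mathcal V$. Let $\zeta=w\circ N+z$, where $N$ has the law of a counter error and is independent of $z$. Define
$$\Phi(G)=\mathbb E_\zeta\min_{v\in\mathcal V}\langle v,G+\zeta\rangle=-\mathbb E_\zeta\Gamma(G+\zeta),\qquad \bar v(G)=\mathbb E_\zeta\,v(G+\zeta).$$
The function $\Phi$ is concave. Using $v(G+\zeta)$ as a candidate minimizer at $G'+\zeta$ shows that
$$\Phi(G')\le\Phi(G)+\langle\bar v(G),G'-G\rangle.\tag{8}$$

Fix an episode $k$, and let $G$ be the sum of the earlier vectors $g_{k'}$ in its block. Part 3 of Lemma 6 and the padding of the counter give $\mathbb E[v_k\mid\mathcal D]=\bar v(G)$.

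*Stability term.* Write $g_k=\sum_hg^h$, where $g^h$ is supported on $I_h$. Each $g^h$ has at most one nonzero coordinate, which lies in $[0,1]$. By concavity and (8),
$$\Phi(G+g_k)\ge\frac1H\sum_h\Phi(G+Hg^h)\ge\Phi(G)+\sum_h\langle\bar v(G+Hg^h),g^h\rangle.$$
Put $\chi_{k,i}=\mathbb E_\zeta|v_i(G+\zeta)|$, so that $\|\chi_k\|_2\le1$. If $g^h$ is supported on $i$, then $\|Hg^h\|_\sigma=Hg_{k,i}/\sigma_i\le1$. Lemma 1, applied conditionally on $N$, yields
$$|\bar v_i(G)-\bar v_i(G+Hg^h)|\le2Hg_{k,i}\chi_{k,i}/\sigma_i.$$
Combining the last two displays and using $g_{k,i}^2\le g_{k,i}$,
$$\langle\bar v(G),g_k\rangle\le\Phi(G+g_k)-\Phi(G)+2H\sum_i\frac{g_{k,i}\chi_{k,i}}{\sigma_i}.\tag{9}$$

*Error term.* Over the block, the differences in (9) sum to $\Phi(G_j)-\Phi(0)$. Since $\zeta$ has mean zero, Jensen's inequality gives $\Phi(G_j)\le-\Gamma(G_j)$. Using $\sum_iq_i=H$ and (1),
$$-\Phi(0)\le\mathbb E\|\zeta\|_2\le\sqrt d\,\nu+\Big(2\sum_i\sigma_i^2\Big)^{1/2}\le\sqrt d\,\nu+\frac\theta8+2H\sqrt d\le\frac\theta4.$$

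It remains to average the last term of (9) over $\mathcal D$. The vector $\chi_k$ is $\mathcal F_{k-1}$-measurable. By (4), the conditional expectation of that term is at most
$$H\sum_i\frac{q_i\chi_{k,i}}{\sigma_i}\le\frac{16H^{3/2}}\theta\sum_i\sqrt{q_i}\,\chi_{k,i}\le\frac{16H^2}\theta.$$
Summing over the episodes proves the lemma. ∎

**Lemma 10 (Regret of the Centers).**
$$\mathbb E\sum_{j\le J}\langle q_j-x^*,C_j/u_j\rangle\le2\lambda d\iota+\frac{\rho\theta}4\,\mathbb E[J].$$

*Proof.* Let $L_j=(C_j+\xi_j)/u_j$. The noise $\xi_j$ has mean zero and is independent of $q_j$, $u_j$ and the event $\{j\le J\}$ jointly. We may therefore replace $C_j/u_j$ by $L_j$.

The test in Step 3(e) did not fire before the last episode of block $j$. After multiplication by $w_j$, the monitor error, the last input and $\xi_j$ each have Euclidean norm at most $\theta/16$. Hence $\Gamma_j(q_j\circ L_j)\le2\theta$. This also holds for a block with a single episode.

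Let $F_j(x)=\langle x,\sum_{j'<j}L_{j'}\rangle+\lambda\psi_j(x)$, which is minimized at $q_j$. Take $x\in Q_j$ and put $t=\|x-q_j\|_{q_j}$. Let $t_1,t_2,\dots$ be the relative changes, from $q_j$ to $x$, of the arguments of the logarithms in $\psi_j$. Then $t_l>-1$ and $\sum_lt_l^2=t^2$. By first-order optimality,
$$F_j(x)-F_j(q_j)=\lambda\sum_l\big(t_l-\ln(1+t_l)\big)\ge\lambda\sum_l\frac{t_l^2}{2(1+|t_l|)}\ge\frac{\lambda t^2}{2(1+t)}\ge\frac\lambda4\min\{t^2,t\}.$$
Also $\langle x-q_j,L_j\rangle\ge-2\theta t$. Since $\lambda\ge8\theta$, the function $\frac\lambda4\min\{t^2,t\}-2\theta t$ is at least $-4\theta^2/\lambda=-\rho\theta/4$. Thus
$$F_j(x)+\langle x,L_j\rangle\ge F_j(q_j)+\langle q_j,L_j\rangle-\rho\theta/4.\tag{10}$$

The barriers increase with $j$, so $F_{j+1}\ge F_j+\langle\cdot,L_j\rangle$. Apply (10) with $x=q_{j+1}$ for $j<J$, and with $x=x^*$ for $j=J$. Summing and using $F_1(q_1)\ge0$ gives
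$$\sum_{j\le J}\langle q_j-x^*,L_j\rangle\le\lambda\psi_J(x^*)+J\rho\theta/4.$$
The claim follows from (5). ∎

### A.5 Proof of Theorem 2

Substituting Lemmas 9 and 10 into (7),
$$\mathrm{EstReg}\le4\lambda d\iota+\frac{32\rho H^2K}\theta+2\rho\,\mathbb E\sum_{j\le J}\Big(\frac\theta2-\Gamma_j(G_j)\Big).$$
If the test in Step 3(e) fires in block $j$, then $\Gamma_j(G_j)\ge15\theta/16$, and the corresponding summand is negative. By Lemma 7, at most $dm+1$ blocks end for another reason, and each has summand at most $\theta/2$. Hence
$$\mathrm{EstReg}\le256\sqrt H\,d\,\theta\iota+\frac{8H^{3/2}K}\theta+(dm+1)\rho\theta.$$
Together with (6) and Lemma 8, this proves the theorem. ∎

## B Analysis of the Private Algorithm (Theorem 3)

**Privacy.** Here the noise is not conditioned, and the users are arbitrary. Fix the variables generating $z$, the padding noise, and the uniform variables used to sample actions and to keep trajectories. The only remaining randomness is the noise in the releases, namely the dyadic sums of the counters and the sums in Step 4.

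Consider two sequences of users that differ only in user $k$, and fix a possible value of the whole sequence of releases. This value determines the policies, the centers, the known rows and the block boundaries. It therefore determines which sums are released, in the same way for both sequences of users. Every user other than $k$ contributes identical vectors in the two runs.

User $k$ enters at most $m$ releases of each of three counters, and one release in Step 4. This makes at most $4m$ releases. Each contribution has $\ell_1$ norm at most $H$, so each affected sum changes by at most $2H$.

The density of the sequence of releases is the product of its successive conditional Laplace densities. By Lemma 1, the ratio of the two densities is at most
$$\exp(4m\cdot2H/b)=e^\varepsilon.$$
The policies are functions of the releases and the fixed variables. So are the actions of all users other than $k$, given their unchanged tables. Averaging over the fixed variables proves both privacy claims.

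**Regret.** The parameters satisfy (1), and $\nu=\tilde O(H/\varepsilon)$. Thus $H^3S^2A\nu=\tilde O(H^4S^2A/\varepsilon)$, and
$$\sqrt H\,d\,\theta+\frac{H^{3/2}K}\theta\le2H\sqrt{dK}+16\sqrt H\,d^{3/2}\nu=\tilde O\Big(H^{3/2}\sqrt{SAK}+\frac{H^3(SA)^{3/2}}\varepsilon\Big).$$
Theorem 2 gives the stated bound. ∎

## C Analysis of Policy Switches

### C.1 Proof of Theorem 4

Include the uniform variables used in (2) in the play randomness. The proof of Lemma 6 is unchanged.

Conditionally on $\mathcal D$, the vectors $g_k$ are fixed. Suppose that $z$ has density $f$ before an update. Since $f$ is symmetric, its density at $y$ after the update is
$$\min\{f(y+g_k),f(y)\}+f(-y)-\min\{f(-y),f(-y-g_k)\}=f(y).$$
So $z$ has conditional density $f$ in every episode of the block. This is all that Lemma 9 requires, and Theorem 2 continues to hold. Substituting the parameters and using $M\le K$ gives the regret bound.

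Within a block, the first case of (2) leaves $w\circ C^{\rm play}+z$ unchanged, and hence leaves the policy unchanged. In a good block, Lemma 1 and (4) bound the probability of the second case by
$$\mathbb E\|g_k\|_\sigma\le\frac{8\sqrt H}\theta\,\mathbb E\sum_i\sqrt{q_i}\le\frac{8H\sqrt d}\theta.$$
Since $\Gamma(g_k)\le\sqrt H$, the test in Step 3(e) fires at most $\sqrt HK/\theta$ times. There are at most $dm$ refreshes. Blocks that are not good contribute at most one switch in expectation. The expected number of switches is therefore at most
$$9H\sqrt d\,K/\theta+dm+1\le M/2+dm+1\le M.\qquad∎$$

### C.2 Proof of Theorem 5

Let $N=32M^2$ and $n=\lfloor K/N\rfloor\ge K/(2N)$. Split the first $nN$ episodes into $N$ sections of length $n$, and give the remaining episodes zero loss. Draw an independent uniform sign $\gamma_l$ for each section $l$. Throughout that section, at every state and step, action $1$ has loss $(1+\gamma_l)/2$ and every other action has loss $(1-\gamma_l)/2$.

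A policy that plays action $1$ in an expected fraction $p$ of the steps has episode loss $H/2+H\gamma_l(p-1/2)$. The first policy of a section is independent of $\gamma_l$, so keeping it for the whole section costs $nH/2$ in expectation. Switching within the section lowers the cost by at most $nH$. The learner's expected loss is thus at least $nNH/2-nHM$.

The better of the two policies that always play action $1$ or always play action $2$ has loss $nNH/2-\frac{nH}2|\sum_l\gamma_l|$. By Khintchine's inequality, $\mathbb E|\sum_l\gamma_l|\ge\sqrt{N/2}=4M$. The regret averaged over the signs is therefore at least $nHM\ge HK/(64M)$, and some fixed choice of signs attains this bound. ∎
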